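# A Coupling Proof of the Dominance Theorem for Top-k Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$ most frequent items in a sample tend to look heavier than the $k$ most frequent items in the data. Cohen, Grossaug, and Kaplan control this bias with a dominance theorem: if one distribution has at least the top-$i$ weight of another for every $i$, then its sampled top-$k$ weight is stochastically at least as large.

We give a short self-contained proof. We change the sample one draw at a time, and show by tossing fair coins that one extra draw helps more when it is given to a heavier item. The proof uses no multinomial probabilities, no derivatives, and no theorem on majorization. It applies unchanged to countably many items, and to draws from different distributions that order the items in the same way.

## 1 Introduction

A top-$k$ query asks for the $k$ most common values in a collection of records, such as the busiest ports in a traffic trace, and for the share of the records that they hold. When only a sample is available, it is natural to report the share held by the $k$ most common values in the sample. This estimate is biased upwards, because the same sample selects the items and measures them. The size of the bias depends on the unknown distribution, so a confidence bound has to allow for the worst one.

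Cohen, Grossaug, and Kaplan [CGK08] identify the worst distributions by proving that sampling preserves *dominance*, the order also known as majorization. This is their main theoretical result (Lemma 9 there, Theorem 1 here). The computation of both their Naive bound and their CUB bound rests on it. Our purpose is to give it a simpler proof.

**Overview of our contributions.** Number the items from heaviest to lightest. Dominance then says that a draw from the first distribution tends to have a smaller number than a draw from the second. The proof, in Section 3, has two steps.

- **Adding one draw.** An extra draw of item $i$ helps the sampled top-$k$ weight at least as much as an extra draw of item $i+1$. Indeed, any other draw that falls on this pair can be viewed as either forced to be $i$ or decided by a fair coin. After the forced draws are placed the comparison is immediate, and the fair coins preserve it.
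- **Replacing the draws.** We pass from one distribution to the other one draw at a time. Each replacement can only move that draw to an item with a smaller number.

Section 4 derives the reduction to worst-case distributions for which the theorem was needed.

**Relation to previous work.** The proof in [CGK08] connects the two distributions by a chain of weight transfers between two items, whose existence is a classical fact [HLP34]. For each transfer it introduces a third distribution, conditions on all counts up to the exchange of two of them, and compares two binomial probabilities through a case analysis.

For finitely many items the theorem also follows from an older result of Rinott [Rin73] (see [MOA11, Proposition 11.E.11]). It says that the expectation of a Schur-convex function of multinomial counts is Schur-convex in the weights, where Schur-convex means nondecreasing with respect to dominance. Wong and Yue [WY73] proved the corresponding statement for the number of distinct items. Another route uses total positivity and the preservation theorem of Proschan and Sethuraman [PS77, NPS77]. The result remains in use, for example in the analysis of consensus dynamics [dARSSV26, Lemma 5.19].

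The shortest earlier proof we know is the analytic proof of Rinott's result. It differentiates the multinomial sum with respect to the weights, and determines the sign of a difference of two partial derivatives by pairing terms and comparing monomials. It then invokes the Schur–Ostrowski criterion [MOA11, Section 3.A], which is itself proved by integrating along a path between the two distributions. That argument is also brief once the criterion is granted, and our gain over it is in what the proof requires. Like the proof in [CGK08], it needs both a theorem that reduces dominance to local changes of the weights and an inequality between explicit sampling probabilities. Our proof needs neither.

Several ingredients are borrowed. For identically distributed draws, our Lemma 2 is the inequality between partial derivatives just mentioned. Replacing independent variables one at a time goes back to Lindeberg [Lin22], and generating two draws from one uniform number is standard. Splitting the weight of an item in order to couple two samples also occurs in [CGK08], with a different split. Sending a draw to the item of the same current rank in two samples is the two-bin case of a coupling used for balanced allocations [ABKU99, PTW15]. There the probabilities belong to the ranks, whereas here they belong to the items. O'Donnell and Wright [OW15, Theorem 1.11] give a combinatorial coupling for the analogous statement about the RSK shape of a random word.

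What we add is the observation that once the forced draws are placed, the rank coupling does apply, even when the draws have different distributions. This is what allows us to replace the draws one at a time. We are not aware of an earlier proof along these lines.

## 2 Preliminaries

A distribution $I$ assigns weights $w(i)\ge 0$, of total $1$, to finitely or countably many items. Its top-$i$ weight $\overline W_i(I)$ is the sum of its $i$ largest weights. We say that $I_1$ *dominates* $I_2$ if
$$\overline W_i(I_1)\ge \overline W_i(I_2)\qquad\text{for all } i\ge 1 .$$

We name the items by positive integers, padding with items of weight zero if necessary. A distribution is *sorted* if $w(1)\ge w(2)\ge\cdots$. For a sorted distribution, $\overline W_i(I)$ is the probability that a draw is at most $i$.

A *sample* $S$ is a finite multiset of items, and the *count* of an item is its multiplicity. Let $N_k(S)$ be the largest total count of a set of $k$ items. For a sample of size $s$, the sampled top-$k$ weight is $N_k(S)/s$; it is denoted by $\overline W_k(S,I)$ in [CGK08]. We write $S+i$ for $S$ with one more copy of item $i$. A sample of size $s$ *from $I$* consists of $s$ independent draws from $I$.

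## 3 Sampling preserves dominance

**Theorem 1.** *Suppose that $I_1$ dominates $I_2$, and let $S_1$ and $S_2$ be samples of size $s\ge1$ from $I_1$ and $I_2$, respectively. Then for every $k\ge 1$ and every $t$,*
$$\mathrm{Prob}\{N_k(S_1)\ge t\}\ \ge\ \mathrm{Prob}\{N_k(S_2)\ge t\}.$$

We deduce the theorem from a statement about a single extra draw.

**Lemma 2.** *Let $S$ consist of finitely many independent draws, each from its own sorted distribution. Then for every $k$ and $t$, the function $g(i)=\mathrm{Prob}\{N_k(S+i)\ge t\}$ is nonincreasing in $i$.*

*Proof.* Fix $i$. We construct samples $A$ and $B$, distributed as $S+i$ and $S+(i+1)$, such that $N_k(A)\ge N_k(B)$ always holds.

Generate the draws of $S$ in two stages. In the first stage, a draw with weights $w$ is

- item $j\notin\{i,i+1\}$ with probability $w(j)$,
- item $i$ with probability $w(i)-w(i+1)$,
- *undecided* with probability $2w(i+1)$.

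In the second stage, a fair coin turns each undecided draw into $i$ or $i+1$.

Let $A$ and $B$ share the first stage, and give each its extra draw. The counts of the pair $(i,i+1)$ are now $(c+1,0)$ in $A$ and $(c,1)$ in $B$, for some $c\ge0$. In each sample, call the item of the pair with the larger current count the *leader*, taking $i$ in case of a tie. Then

$$\text{the count of the leader of } A \text{ is at least the count of the leader of } B. \tag{1}$$

Now resolve the undecided draws one at a time, using the same coin for both samples. On heads, each sample gives the draw to its own leader. On tails, each gives it to the other item of the pair. Within either sample this is a fair choice between $i$ and $i+1$ whatever happened before, so $A$ and $B$ have the required distributions.

The pair always has the same total count in $A$ and in $B$, and each step preserves (1). If the inequality is strict, one draw cannot reverse it. If it is an equality, then the two samples have the same two counts up to order, and they still do after the step.

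At the end, take a set of $k$ items that attains $N_k(B)$. If it contains exactly one item of the pair, replace that item by the leader of $A$. The samples agree outside the pair and on the total of the pair, so by (1) the resulting set has total count at least $N_k(B)$ in $A$. □

*Proof of Theorem 1.* Renaming items does not affect $N_k$, so we may assume that $I_1$ and $I_2$ are both sorted. Start with $s$ draws from $I_2$ and replace them, one at a time, by independent draws from $I_1$. It suffices to show that no replacement decreases the probability that $N_k\ge t$.

Consider one replacement. Let $S$ consist of the other $s-1$ draws, and let $g$ be as in Lemma 2. Take $U$ uniform in $(0,1)$ and independent of $S$, and put
$$X_r=\min\{i:\ \overline W_i(I_r)\ge U\},\qquad r=1,2 .$$
Then $X_r$ is a draw from $I_r$, and dominance gives $X_1\le X_2$. The probability in question is $E(g(X_2))$ before the replacement and $E(g(X_1))$ after it. By Lemma 2, $g(X_1)\ge g(X_2)$. □

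The same argument proves more. Call a real function $\varphi$ on samples of size $s$ *Schur-convex* if $\varphi(A)\ge\varphi(B)$ whenever $N_k(A)\ge N_k(B)$ for all $k$. Such a function depends only on the sorted counts, so it takes finitely many values.

**Corollary 3.** *Let $P_1,\dots,P_s$ and $Q_1,\dots,Q_s$ be sorted distributions such that $P_j$ dominates $Q_j$ for each $j$. Let $S_P$ consist of independent draws, one from each $P_j$, and define $S_Q$ likewise. Then $E(\varphi(S_P))\ge E(\varphi(S_Q))$ for every Schur-convex $\varphi$.*

*Proof.* The construction of $A$ and $B$ in Lemma 2 does not depend on $k$. Hence $\varphi(A)\ge\varphi(B)$, and $g(i)=E(\varphi(S+i))$ is nonincreasing. Use this $g$ in the proof of Theorem 1, replacing $Q_j$ by $P_j$ at step $j$. □

With finitely many items, all $P_j$ equal, and all $Q_j$ equal, this is Rinott's result in full. The common order of the items cannot be dropped. Point masses on items $1$ and $2$ each dominate the uniform distribution on $\{1,2\}$, yet their two draws never coincide, while two uniform draws coincide with probability $1/2$.

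## 4 Worst-case distributions for the Naive confidence interval

Given an observed sampled top-$k$ weight $\hat f$, the Naive lower bound $L_k(\hat f,s,\delta)$ of [CGK08] is the infimum of $\overline W_k(I)$ over all distributions $I$ whose sample $S$ of size $s$ satisfies
$$\mathrm{Prob}\{N_k(S)\ge s\hat f\}\ge\delta . \tag{2}$$
For completeness we derive their reduction of this search to a family with two parameters.

For $0<f\le1$ and $0<\ell\le f/k$, let $G_{f,\ell}$ be the sorted distribution with
$$\overline W_i(G_{f,\ell})=\min\{1,\ f+(i-k)\ell\},\qquad i\ge1 .$$
Its first item has weight $f-(k-1)\ell$. The remaining weight is divided into items of weight $\ell$ and at most one lighter item. We also allow $(f,\ell)=(1,0)$, for which the formula gives a point mass.

**Corollary 4** ([CGK08, Section 4.1])**.** *The value of $L_k(\hat f,s,\delta)$ does not change if only the distributions $G_{f,\ell}$ are considered.*

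*Proof.* Let $I$ be a sorted distribution satisfying (2), and put $f=\overline W_k(I)$ and $\ell=w(k)$. Then $\ell\le f/k$, and $\ell=0$ only if $f=1$. Items up to $k$ weigh at least $\ell$ and later items weigh at most $\ell$, so $\overline W_i(I)\le f+(i-k)\ell$ for every $i$. Thus $G_{f,\ell}$ dominates $I$. By Theorem 1 it also satisfies (2), and its top-$k$ weight is again $f$. □

## 5 Conclusion and future directions

The dominance theorem reduces to a fact about two counters: fair coins can be coupled so that the more unbalanced of two pairs with equal totals stays at least as unbalanced. Applying this to one draw at a time gives the theorem for all $k$, all sample sizes, and all thresholds.

Our coupling compares counts and ignores which items attain them. It therefore does not address Conjecture 11 of [CGK08], which concerns the actual weight of the sampled top-$k$ set. It would be interesting to find a coupling that also keeps track of that weight.
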